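# Perturbed Frank-Wolfe for Dense Potts CRFs: Exact Inference in Polynomial Time under Bounded Kernel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field and regularized Frank-Wolfe are only known to reach stationary points of a dense conditional random field (CRF). We show that for Potts CRFs with arbitrary unary potentials, a fixed number $d$ of labels, and a nonnegative kernel of bounded *capacity* $\kappa$, an exact MAP labeling can be computed in polynomial time. A Gaussian kernel has bounded capacity, at any image resolution, when its features span a bounded number of bandwidths. For positive semidefinite kernels on $n$ nodes, Frank-Wolfe with decaying Gaussian noise returns an optimal labeling after $O(\log nd)$ iterations with probability $(nd)^{-O(\kappa d\log d)}$. The same method globally minimizes the Euclidean and entropic regularized energies to inverse-polynomial accuracy. For these kernels and inverse-polynomial or higher temperatures, we also prove that optimal mean field is within $O(\kappa d^2\log d\,\log nd)$ nats of the CRF. This yields a fully polynomial randomized approximation scheme for the partition function when $\kappa$ and $d$ are fixed. Under the randomized Exponential Time Hypothesis, an exponent linear in $\kappa$ is necessary for exact MAP inference, already with three labels.

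## 1 Introduction

Dense CRFs [19] couple every pair of pixels through a Gaussian kernel. Lê-Huu and Alahari [21] showed that the usual solvers for these models, including mean field, are instances of one method, *regularized Frank-Wolfe*. They proved convergence to stationary points, and they bounded the energy of a labeling rounded from a *global* minimizer. They left open whether the algorithm itself has a quality guarantee for some class of energies.

An exact guarantee might seem out of reach. With two labels, Potts inference is a minimum cut problem, but with three it is NP-hard on general graphs [7]. The standard guarantee is a factor of two for nonnegative unaries [4, 17], and the corresponding linear program has been adapted to dense CRFs [1, 8]. Density is known to help with approximation [3, 5, 11, 16]. Exact polynomial algorithms exist for kernels of fixed rank [2, 13], but Gaussian kernels on distinct features have full rank.

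In this paper, we show that tractability follows from a much weaker condition than low rank, namely bounded *capacity* $\kappa$ (§2.3). For a Gaussian kernel in fixed dimension, $\kappa$ is at most a constant times the number of bandwidth-sized cells occupied by the features. Our first contribution concerns MAP inference. We add noise to the gradient in regularized Frank-Wolfe (§3), and prove that logarithmically many iterations reach the global optimum with inverse-polynomial probability when $\kappa$ and $d$ are fixed (§4.1). Restarts then give an exact polynomial-time algorithm, with no assumption on the unaries. The exponent is linear in $\kappa$, which is optimal under the randomized Exponential Time Hypothesis (§4.4). A deterministic variant, with a larger exponent, also handles kernels that are not positive semidefinite (§4.3).

Our second contribution concerns the distribution that mean field tries to approximate. For positive semidefinite kernels, fixed $\kappa$ and $d$, and polynomially bounded pairwise weights, the best mean field approximation has only logarithmic Kullback-Leibler error. Combined with the first contribution, this gives polynomial-time sampling and estimation of the partition function (§4.2). To our knowledge, polynomial-time algorithms were not known for either task on this class of models.

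## 2 Background

### 2.1 Dense Potts CRFs

There are $n$ nodes and $d\ge2$ labels. A labeling $\mathbf s\in[d]^n$ has energy
$$e(\mathbf s)=\sum_i\theta_i(s_i)+\sum_{i<j}K_{ij}\,\mathbb 1[s_i\ne s_j].\tag{1}$$
The unaries $\theta_i$ are arbitrary. Throughout, a *kernel* $\mathbf K$ is a symmetric matrix with entries in $[0,1]$ and unit diagonal. MAP inference asks for a minimizer of (1). At temperature $\lambda>0$, the CRF distribution is
$$\pi_\lambda(\mathbf s)=\frac{\exp(-e(\mathbf s)/\lambda)}{Z_\lambda},\qquad Z_\lambda=\sum_{\mathbf s}\exp(-e(\mathbf s)/\lambda).$$
A model with pairwise weights $wK_{ij}$ takes this form after rescaling the unaries and setting $\lambda=1/w$.

### 2.2 Continuous relaxation and regularized Frank-Wolfe

Let $\mathcal X\subset\mathbb R^{nd}$ be the product of $n$ probability simplices. We identify its vertices with labelings. Let $\mathbf u$ collect the unaries, put $\mathbf A=\mathbf K\otimes\mathbf I_d$, and define
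$$E(\mathbf x)=\mathbf u^\top\mathbf x-\tfrac12\mathbf x^\top\mathbf A\mathbf x+\tfrac12\mathbf 1^\top\mathbf K\mathbf 1 .\tag{2}$$
Then $E=e$ on the vertices. If $\mathbf K\succeq0$, then $E$ is concave, a property already exploited by Krähenbühl and Koltun [20]. In that case we write $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$.

Given a regularizer $r$, let $F=E+r$ and $F^*=\min_{\mathcal X}F$. With unit stepsize, regularized Frank-Wolfe [21] iterates $\mathbf x^{k+1}=T(\nabla E(\mathbf x^k))$, where
$$T(\mathbf g)\in\operatorname*{argmin}_{\mathbf p\in\mathcal X}\{\langle\mathbf g,\mathbf p\rangle+r(\mathbf p)\}.\tag{3}$$
Ties are broken by a fixed measurable rule, which selects a vertex when $r=0$.

### 2.3 Capacity of a kernel

We say that $\mathbf K$ has *capacity at most* $\kappa$ if
$$\mathbf v^\top\mathbf K\mathbf v\ \ge\ \frac{(\mathbf 1^\top\mathbf v)^2}{\kappa}\qquad\text{for all }\mathbf v\in\mathbb R^n_{\ge0}.\tag{4}$$
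The least such $\kappa$ is also known as the maximum diversity of $\mathbf K$ [22]. It always lies in $[1,n]$. If the nodes split into $m$ groups with $K_{ij}\ge c$ inside each group, then Cauchy-Schwarz gives capacity at most $m/c$.

**Segmentation kernels.** The kernel used in [19, 21] is $w_1k_1+w_2k_2$. Here $k_1$ is Gaussian in position and color, with bandwidths $\alpha$ and $\beta$, and $k_2$ is Gaussian in position only. Take $w_1>0$ and $w_2\ge0$, and divide by $w_1+w_2$. For an $I_1\times I_2$ image with 8-bit colors, group the pixels into cells of side $\alpha$ in position and $\beta$ in color. The capacity is then at most
$$e^{5/2}\Big(1+\frac{w_2}{w_1}\Big)\Big\lceil\frac{I_1}{\alpha}\Big\rceil\Big\lceil\frac{I_2}{\alpha}\Big\rceil\Big\lceil\frac{256}{\beta}\Big\rceil^3 .\tag{5}$$
This bound does not depend on the bandwidth of $k_2$. It does not depend on the resolution either, provided that $\alpha$ is a fixed fraction of the image size and $w_2/w_1$ stays bounded.

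**Learned features.** If $K_{ij}=\exp(-\|\mathbf f_i-\mathbf f_j\|^2/2)$ and the features have diameter $D$, the capacity is at most $e^{D^2/2}$ in every dimension.

**Low rank.** For a probability vector $\mathbf v$, the matrix $(\sqrt{v_iv_j}\,K_{ij})$ has unit trace. Hence $\mathbf v^\top\mathbf K\mathbf v\ge\sum_{ij}v_iv_jK_{ij}^2\ge1/\operatorname{rank}\mathbf K$, so the capacity is at most the rank. It can be far smaller: $\frac12(\mathbf 1\mathbf 1^\top+\mathbf K')$ has capacity at most $2$ for every kernel $\mathbf K'$.

## 3 Perturbed Frank-Wolfe for inference

### 3.1 A stability perspective

Suppose that, in an optimal labeling, each of $m$ nodes could switch to the same label $b$ at a linearized cost of at most $t$. Switching them together costs at most $mt$ in the linear term and gains at least $m^2/(2\kappa)$ in the quadratic term. Optimality therefore forces $m\le2\kappa t$.

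Thus few nodes are nearly undecided at a global optimum, whatever the unaries. This holds at every scale $t$. A Frank-Wolfe step taken from an approximation of the optimal gradient makes a number of mistakes proportional to the approximation error. This suggests finding the optimal gradient one scale at a time.

### 3.2 The algorithm

> **Algorithm 1.** Perturbed regularized Frank-Wolfe, for $\mathbf K\succeq0$.
>
> 1. Choose any $\mathbf x^0\in\mathcal X$ and a number of iterations $N$. Set $\sigma_k^2=n^22^{-k}$.
> 2. For $k=0,\dots,N-1$, draw an independent $\boldsymbol\xi^k\sim\mathcal N(\mathbf 0,\mathbf A)$ and compute
> $$\mathbf g^k=\nabla E(\mathbf x^k)+\sigma_k\boldsymbol\xi^k,\qquad\mathbf x^{k+1}=T(\mathbf g^k).$$
> 3. Return $\mathbf x^N$.

The noise is obtained by applying $\mathbf K^{1/2}$ to white noise in each label channel. Gaussian fields with this covariance are classical auxiliary variables for sampling, through the Hubbard-Stratonovich transform [18, 23]. Random perturbations of the unaries also underlie perturb-and-MAP [26]. What is new here is the guarantee obtained from a geometric noise schedule.

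### 3.3 Particular instantiations

**Vanilla variant.** For $r=0$, each node takes the label with the smallest coordinate of $\mathbf g^k_i$. Every iterate after $\mathbf x^0$ is a labeling, so no rounding is needed.

**Euclidean and entropic variants.** For $r=\frac\lambda2\|\cdot\|_2^2$, the point $T(\mathbf g)$ is the projection of $-\mathbf g/\lambda$ onto $\mathcal X$. For $r=-\lambda H$, where $H(\mathbf x)=-\sum_{i,s}x_{is}\ln x_{is}$, it is $\operatorname{softmax}(-\mathbf g/\lambda)$. The latter is a noisy mean field update.

**Energies without self-interaction.** The relaxation in [21] omits the diagonal of $\mathbf K$. On $\mathcal X$ it equals $E(\mathbf x)+\frac12\|\mathbf x\|_2^2-\frac n2$. Its Euclidean and entropic objectives are therefore covered, for every regularization weight, by adding $\frac12\|\mathbf x\|_2^2$ to $r$.

## 4 Theoretical analysis

We use the following assumptions. All proofs are in the appendices.

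**Assumption 1.** *The kernel has capacity at most a known number $\kappa\in[1,n]$.*

**Assumption 2.** *The kernel is positive semidefinite.*

**Assumption 3.** *We have $r(\mathbf x)=\sum_{i,s}r_{is}(x_{is})$, where each $r_{is}$ is convex and continuous on $[0,1]$.*

Running times count real arithmetic operations, Gaussian draws and evaluations of (3). Symmetric eigendecompositions are treated as polynomial-time operations. We write
$$\Gamma=12\,\kappa d\ln d,\qquad\operatorname{dist}(\mathbf p,\mathbf q)=\tfrac12\|\mathbf p-\mathbf q\|_1,\qquad\Delta(\mathbf q)=F(\mathbf q)-F^* .$$
On labelings, $\operatorname{dist}$ is the Hamming distance.

### 4.1 Global optimality

A Frank-Wolfe step from $\mathbf q$ minimizes the model
$$G_{\mathbf q}(\mathbf p)=\langle\nabla E(\mathbf q),\mathbf p-\mathbf q\rangle+r(\mathbf p)-r(\mathbf q).$$
Stationarity of $\mathbf q$ means only that $G_{\mathbf q}\ge0$. At a global minimizer, the model grows quadratically, even without regularization.

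**Lemma 1.** *Under Assumptions 1–3, for all $\mathbf p,\mathbf q\in\mathcal X$,*
$$G_{\mathbf q}(\mathbf p)\ge\tfrac12\|\mathbf p-\mathbf q\|_{\mathbf A}^2-\Delta(\mathbf q),\tag{6}$$
$$G_{\mathbf q}(\mathbf p)\ge\frac{\operatorname{dist}(\mathbf p,\mathbf q)^2}{2\kappa d}-d\,\Delta(\mathbf q).\tag{7}$$

The next lemma turns this growth into a bound on the effect of noise. Neither $n$ nor the rank of $\mathbf K$ appears in it.

**Lemma 2.** *Under Assumptions 1–3, for $\mathbf q\in\mathcal X$, $\sigma>0$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf A)$,*
$$\mathbb E\max_{\mathbf p\in\mathcal X}\big\{\sigma\langle\boldsymbol\xi,\mathbf q-\mathbf p\rangle-G_{\mathbf q}(\mathbf p)\big\}\ \le\ \Gamma\sigma^2+d\,\Delta(\mathbf q).$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\mathbf x^*$ be any global minimizer of $F$, let $\varepsilon>0$, and let $N\ge\max\{1,\log_2(16\Gamma n^2/\varepsilon)\}$. From any initialization, with probability at least $e^{-16\Gamma N}$, Algorithm 1 returns a point with*
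$$F(\mathbf x^N)\le F^*+\varepsilon\qquad\text{and}\qquad\operatorname{dist}(\mathbf x^N,\mathbf x^*)\le\sqrt{2\kappa d\varepsilon}.$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Take $r=0$ and $N=\lceil\log_2(64\kappa d\Gamma n^2)\rceil=O(\log nd)$. Then each MAP labeling is returned with probability at least $(nd)^{-O(\kappa d\log d)}$. The best of $(nd)^{O(\kappa d\log d)}\lceil\ln(1/\delta)\rceil$ independent runs is an exact MAP labeling with probability at least $1-\delta$.*

As with random contraction for minimum cuts [15], this also bounds the number of optimal solutions by $(nd)^{O(\kappa d\log d)}$.

**Regularized energies.** Theorem 1 is uniform in the regularizer. For fixed $\kappa$ and $d$, restarts find an $\varepsilon$-optimal point of any objective in §3.3 in time polynomial in $n$ and $1/\varepsilon$. Up to this error, they supply the global minimizer required by the rounding bound of [21, Theorem 2]. For accuracy $\varepsilon=\varepsilon'n^2$, both the number of iterations and the number of restarts are independent of $n$.

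### 4.2 Accuracy of mean field and marginal inference

For $\mathbf p\in\mathcal X$, let $\mu_{\mathbf p}$ be the product distribution with marginals $\mathbf p_i$. Existing bounds on the mean field error use the Frobenius norm of the interaction matrix [14], its Schatten norms or rank [10], or the Gaussian width of the set of all gradients [9]. Bounded capacity does not make any of these quantities small. Lemma 2 instead controls Gaussian widths locally, on the sublevel sets of the free energy. We combine local widths with covering numbers, as Mourtada [25] does for the Wills functional.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\lambda>0$ and $F=E-\lambda H$, and let $\mathbf p^*$ minimize $F$. For an absolute constant $C$,*
$$0\ \le\ \mathrm{KL}(\mu_{\mathbf p^*}\,\|\,\pi_\lambda)\ \le\ \ln Z_\lambda+\frac{F^*}{\lambda}\ \le\ C\kappa d^2\ln d\,\ln\!\Big(2+\frac{n^2}{\lambda}\Big).$$

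Theorems 1 and 2 estimate $Z_\lambda$ within a polynomial factor, and they continue to apply after some labels are fixed. The method of Sinclair and Jerrum [27] turns such estimates into arbitrarily accurate ones.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\lambda>0$ and $0<\varepsilon<1$. In time*
$$\big(nd(1+1/\lambda)\big)^{O(\kappa d^2\log d)}\operatorname{poly}(1/\varepsilon),$$
*one can sample from a distribution within total variation distance $\varepsilon$ of $\pi_\lambda$. In the same time, one can estimate $Z_\lambda$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.*

In particular, the true node and edge marginals can be estimated to additive accuracy $\varepsilon$. These determine the likelihood gradient with respect to the potentials. On general graphs, approximating the partition function with arbitrary unaries is #BIS-hard already for two labels [12]. The closest positive result that we know is due to Koehler, Lee and Risteski [18]. It treats Ising models with boundedly many eigenvalues outside an interval of length one. In Theorem 3, all $n$ eigenvalues of $\mathbf K/\lambda$ may be large and widely spread.

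### 4.3 Nonconcave energies

The argument of §3.1 does not use positive semidefiniteness. We can combine it with low-rank enumeration and greedy relabeling, two tools from dense approximation schemes [11, 16], applied to shrinking sets of undecided nodes.

**Theorem 4.** *Under Assumption 1 alone, an exact MAP labeling can be computed deterministically in time $(2n)^{O(\kappa^4d^5\log(\kappa d))}$.*

For fixed $d$ and arbitrary unaries, Potts inference is therefore polynomial on complete graphs whose positive weights have bounded ratio. It is also polynomial on unweighted graphs of bounded independence number. Indeed, by the Motzkin-Straus theorem [24], the independence number equals the capacity of the adjacency matrix plus the identity.

### 4.4 Tightness of the exponent

**Theorem 5.** *Let $d=3$ and assume the Exponential Time Hypothesis (ETH). For no computable function $f$ can exact MAP inference on kernels of capacity at most $\kappa$ be solved in time*

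*(a) $f(\kappa)\,n^{o(\kappa)}$, even for positive semidefinite kernels;*

*(b) $f(\kappa)\,n^{o(\sqrt\kappa)}$, even for Gaussian kernels with features in $\mathbb R^4$.*

*The same holds for randomized algorithms under randomized ETH.*

Under this hypothesis, restarted Algorithm 1 has the best possible exponent for three labels and positive semidefinite kernels, up to a constant factor.

## 5 Discussion & conclusion

**Why does it work?** If the noise were centered at the optimal gradient, one step would land within $O(\sqrt\Gamma\sigma_k)$ of the optimum in the kernel norm. The next perturbation can hide an error of that size at a cost of $O(\Gamma)$ nats. The cost is the same at every scale, and there are only logarithmically many scales.

**Limitations.** These are complexity results, and we report no experiments. For customary parameters, the bound (5) and the guaranteed number of restarts are far too large for practice. We prove nothing about the quality of a single noiseless run. If the bandwidth stays fixed in pixels while the image grows, the capacity grows and our running times are no longer polynomial. The analysis also assumes exact kernel products, whereas common implementations filter approximately.

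**Open questions.** For Gaussian kernels in fixed dimension at least four, a gap remains between the exponents $\sqrt\kappa$ and $\kappa$. We also do not know the optimal dependence on the number of labels.

# Appendices

## A Proofs of global optimality

Since $E$ is quadratic,
$$F(\mathbf p)-F(\mathbf q)=G_{\mathbf q}(\mathbf p)-\tfrac12\|\mathbf p-\mathbf q\|_{\mathbf A}^2.\tag{8}$$
Since $K_{ii}=1$, the triangle inequality gives
$$\|\mathbf p-\mathbf q\|_{\mathbf A}\le\sum_i\|\mathbf p_i-\mathbf q_i\|_2\le\sqrt2\,n\qquad\text{for all }\mathbf p,\mathbf q\in\mathcal X.\tag{9}$$

### A.1 Proof of Lemma 1

Inequality (6) follows from (8) and $F(\mathbf p)\ge F^*$.

For (7), we split $\mathbf z=\mathbf p-\mathbf q$ into $d$ moves, each of which expands a single label. Let $\mathbf z^+$ and $\mathbf z^-$ be the positive and negative parts of $\mathbf z$, and put $\tau_i=\sum_sz_{is}^+=\sum_sz_{is}^-$. For each label $b$, define
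$$\mathbf z_i^b=z_{ib}^+\big(\mathbf e_b-\mathbf z_i^-/\tau_i\big),$$
with $\mathbf z_i^b=\mathbf 0$ if $\tau_i=0$.

Each $\mathbf z_i^b$ sums to zero. Moreover, $z_{is}^b=c_{is}^bz_{is}$ for coefficients $c_{is}^b\ge0$ with $\sum_bc_{is}^b=1$. Hence $\mathbf q+\mathbf z^b\in\mathcal X$ and $\sum_b\mathbf z^b=\mathbf z$. By convexity,
$$r_{is}(q_{is}+z_{is}^b)-r_{is}(q_{is})\le c_{is}^b\big(r_{is}(p_{is})-r_{is}(q_{is})\big).$$
Summing over $i$, $s$ and $b$, and adding the linear terms, we get
$$\sum_bG_{\mathbf q}(\mathbf q+\mathbf z^b)\le G_{\mathbf q}(\mathbf p).\tag{10}$$

The quantity $\|\mathbf z^b\|_{\mathbf A}^2$ is a sum of nonnegative terms, one for each label channel. Channel $b$ of $\mathbf z^b$ is the nonnegative vector $(z_{ib}^+)_i$. Writing $m_b=\sum_iz_{ib}^+$, we obtain $\|\mathbf z^b\|_{\mathbf A}^2\ge m_b^2/\kappa$ from (4). Now apply (6) to each term of (10):
$$G_{\mathbf q}(\mathbf p)\ge\frac1{2\kappa}\sum_bm_b^2-d\,\Delta(\mathbf q).$$
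Since $\sum_bm_b=\operatorname{dist}(\mathbf p,\mathbf q)$, Cauchy-Schwarz gives (7). ∎

### A.2 Proof of Lemma 2

The model separates over nodes, as $G_{\mathbf q}(\mathbf p)=\sum_iG_i(\mathbf p_i)$. For $t\ge0$, define the deterministic functions
$$\psi_i(t)=\max_{\mathbf p_i}\Big\{\frac t2\|\mathbf p_i-\mathbf q_i\|_1-G_i(\mathbf p_i)\Big\},$$
where $\mathbf p_i$ ranges over the simplex. As $\mathcal X$ is a product, (7) gives
$$\sum_i\psi_i(t)=\max_{\mathbf p\in\mathcal X}\{t\operatorname{dist}(\mathbf p,\mathbf q)-G_{\mathbf q}(\mathbf p)\}\le\frac{\kappa d\,t^2}{2}+d\,\Delta(\mathbf q).\tag{11}$$

Let $R_i=\max_s\xi_{is}-\min_s\xi_{is}$. Then $\langle\boldsymbol\xi_i,\mathbf q_i-\mathbf p_i\rangle\le\frac12R_i\|\mathbf p_i-\mathbf q_i\|_1$. The maximum in the lemma is therefore at most $\sum_i\psi_i(\sigma R_i)$.

The $R_i$ are dependent, but each has the law of the range $R$ of $d$ independent standard normals $\zeta_1,\dots,\zeta_d$. By linearity of expectation and (11),
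$$\mathbb E\sum_i\psi_i(\sigma R_i)=\mathbb E\sum_i\psi_i(\sigma R)\le\frac{\kappa d\sigma^2}{2}\,\mathbb ER^2+d\,\Delta(\mathbf q).$$
Since $\mathbb Ee^{\zeta_s^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E\max_s\zeta_s^2\le4\ln(\sqrt2d)$. Thus $\mathbb ER^2\le16\ln(\sqrt2d)\le24\ln d$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

Write $G=G_{\mathbf x^*}$, which is nonnegative by (6). Let $\mathbb P$ be the law of $(\mathbf g^0,\dots,\mathbf g^{N-1})$ in Algorithm 1. Let $\mathbb Q$ be the law of the sequence
$$\mathbf g^k=\nabla E(\mathbf x^*)+\sigma_k\boldsymbol\xi^k ,$$
which is used only in the analysis. Under both laws, set $\mathbf x^{k+1}=T(\mathbf g^k)$.

**Success under $\mathbb Q$.** Comparing $\mathbf x^{k+1}$ with $\mathbf x^*$ in (3) gives $G(\mathbf x^{k+1})\le\sigma_k\langle\boldsymbol\xi^k,\mathbf x^*-\mathbf x^{k+1}\rangle$. Equivalently,
$$G(\mathbf x^{k+1})\le2\sigma_k\langle\boldsymbol\xi^k,\mathbf x^*-\mathbf x^{k+1}\rangle-G(\mathbf x^{k+1}).$$
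Lemma 2, with $\Delta(\mathbf x^*)=0$, yields
$$\mathbb E_{\mathbb Q}\,G(\mathbf x^{k+1})\le4\Gamma\sigma_k^2.\tag{12}$$
In particular, $\mathbb E_{\mathbb Q}G(\mathbf x^N)\le8\Gamma n^22^{-N}\le\varepsilon/2$. By Markov's inequality, the event $\mathcal S=\{G(\mathbf x^N)\le\varepsilon\}$ has $\mathbb Q(\mathcal S)\ge\frac12$. On $\mathcal S$, both conclusions of the theorem hold, by (8) and (7).

**Change of measure.** Given the past, $\mathbf g^k$ is Gaussian with covariance $\sigma_k^2\mathbf A$ under both laws. The means differ by $\mathbf A(\mathbf x^k-\mathbf x^*)$, which lies in the range of $\mathbf A$. The conditional relative entropy is therefore $\|\mathbf x^k-\mathbf x^*\|_{\mathbf A}^2/(2\sigma_k^2)$, even if $\mathbf A$ is singular.

For $k=0$, this is at most $1$ by (9). For $k\ge1$, we use (6) and (12). The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le1+\sum_{k=1}^{N-1}\frac{4\Gamma\sigma_{k-1}^2}{\sigma_k^2}=1+8\Gamma(N-1).$$
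Applying data processing to the indicator of $\mathcal S$,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal S)\ln\frac1{\mathbb P(\mathcal S)}-\ln2 .$$
Hence $\ln(1/\mathbb P(\mathcal S))\le2+2\ln2+16\Gamma(N-1)\le16\Gamma N$. ∎

**Remark (other compatibilities).** Let $\mathbf A=\mathbf K\otimes\mathbf M$, where $m\mathbf I\preceq\mathbf M\preceq\mathbf I$ and $m>0$. Theorem 1 then holds with $\kappa/m$ in place of $\kappa$. The bound on $\|\mathbf z^b\|_{\mathbf A}^2$ loses a factor $m$, and (9) is unchanged. The vectors $\boldsymbol\xi_i$ still share one law, with coordinate variances at most one, which is all that §A.2 uses.

### A.4 Proof of Corollary 1

A concave function attains its minimum over $\mathcal X$ at a vertex. Hence every MAP labeling $\mathbf x^*$ minimizes $E$. Apply Theorem 1 with $\varepsilon=1/(4\kappa d)$. On success, $\mathbf x^N$ and $\mathbf x^*$ are labelings at Hamming distance less than one, so they coincide. Since $\kappa\le n$, we have $N=O(\log nd)$ and $e^{16\Gamma N}=(nd)^{O(\kappa d\log d)}$. Independent repetition gives the last claim. ∎

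**Remark (precision).** For $r=0$, every decision compares two coordinates whose difference is conditionally Gaussian with variance $2\sigma_k^2\ge1/\operatorname{poly}(nd)$. Computing them to accuracy $2^{-b}$ changes a run with probability at most $\operatorname{poly}(nd)\,2^{-b}$. For rational inputs, polynomially many bits therefore suffice in Corollary 1.

## B Proofs for marginal inference

### B.1 Proof of Theorem 2

For $\mathcal C\subseteq\mathcal X$, let $w(\mathcal C)=\mathbb E\sup_{\mathbf p\in\mathcal C}\langle\boldsymbol\xi,\mathbf p\rangle$, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf A)$. We use two classical results.

- *Sudakov's inequality* [28, §7.4]. The set $\mathcal C$ can be covered by at most $\exp(C_0w(\mathcal C)^2/\rho^2)$ balls of radius $\rho$ in $\|\cdot\|_{\mathbf A}$, where $C_0$ is absolute.
- *The Wills functional inequality* [29]. A bounded centered Gaussian process $(Y_{\mathbf p})$ satisfies
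$$\mathbb E\exp\sup_{\mathbf p}\big(Y_{\mathbf p}-\tfrac12\operatorname{Var}Y_{\mathbf p}\big)\le\exp\mathbb E\sup_{\mathbf p}Y_{\mathbf p}.$$

**The variational bound.** By concavity, the expected energy under $\mu_{\mathbf p}$ is at most $E(\mathbf p)$. Thus, for every $\mathbf p\in\mathcal X$,
$$0\le\mathrm{KL}(\mu_{\mathbf p}\|\pi_\lambda)\le\ln Z_\lambda+F(\mathbf p)/\lambda.\tag{13}$$
It remains to prove the last inequality of the theorem.

**A Gaussian representation.** Put $Y_{\mathbf p}=\langle\boldsymbol\xi,\mathbf p\rangle/\sqrt\lambda$, so that $\operatorname{Var}Y_{\mathbf p}=\|\mathbf p\|_{\mathbf A}^2/\lambda$. For a vertex $\mathbf x$, we have $\exp(\|\mathbf x\|_{\mathbf A}^2/(2\lambda))=\mathbb Ee^{Y_{\mathbf x}}$. For any vector $\mathbf a$, summing over the vertices gives $\ln\sum_{\mathbf x}e^{\langle\mathbf a,\mathbf x\rangle}=\max_{\mathbf p\in\mathcal X}\{\langle\mathbf a,\mathbf p\rangle+H(\mathbf p)\}$. These two identities yield
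$$Z_\lambda e^{F^*/\lambda}=\mathbb E\exp\max_{\mathbf p\in\mathcal X}\Big\{Y_{\mathbf p}-\tfrac12\operatorname{Var}Y_{\mathbf p}-\frac{\Delta(\mathbf p)}\lambda\Big\}.\tag{14}$$

**Local widths.** Let $\mathcal X_t=\{\mathbf p\in\mathcal X:\Delta(\mathbf p)\le t\}$. Call a nonempty subset of $\mathcal X_t$ a *$t$-cell* if its diameter in $\|\cdot\|_{\mathbf A}$ is at most $\sqrt t$.

Fix a point $\mathbf q$ in a $t$-cell $\mathcal C$. By (8), $G_{\mathbf q}\le\frac32t$ on $\mathcal C$. Lemma 2 and the symmetry of $\boldsymbol\xi$ give
$$\sigma\,w(\mathcal C)\le\Gamma\sigma^2+dt+\tfrac32t\le\Gamma\sigma^2+2dt\qquad\text{for all }\sigma>0.$$
Optimizing over $\sigma$, we obtain
$$w(\mathcal C)\le3\sqrt{d\Gamma t}.\tag{15}$$

**Covering the sublevel sets.** Let $t_j=4^j\lambda$, and let $J$ be the least nonnegative integer with $t_J\ge2n^2$. For $j\ge J$, the set $\mathcal X_{t_j}$ is a single $t_j$-cell, by (9).

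By (15) and Sudakov's inequality, each $t_{j+1}$-cell is covered by at most $e^{C_1d\Gamma}$ balls of radius $\sqrt{t_j}/2$, where $C_1$ is absolute. Their nonempty intersections with $\mathcal X_{t_j}$ are $t_j$-cells. Since $\mathcal X_{t_j}\subseteq\mathcal X_{t_{j+1}}$, downward induction shows that every $\mathcal X_{t_j}$ with $j\ge0$ is covered by at most $e^{C_1d\Gamma J}$ such cells.

**Summation.** Partition $\mathcal X$ into the layers $\mathcal X_{t_0}$ and $\mathcal X_{t_j}\setminus\mathcal X_{t_{j-1}}$ for $j\ge1$. On layer $j$ we have $\Delta/\lambda\ge(4^j-1)/4$. Bound the exponential in (14) by a sum over layers and cells. Applying the Wills functional inequality and (15) to each cell gives
$$Z_\lambda e^{F^*/\lambda}\le e^{C_1d\Gamma J}\sum_{j\ge0}\exp\Big(3\sqrt{d\Gamma4^j}-\frac{4^j-1}4\Big).$$
Since $3\sqrt{d\Gamma4^j}\le18d\Gamma+4^j/8$, the sum is at most $3e^{18d\Gamma}$. Finally, $J=O(\ln(2+n^2/\lambda))$ and $d\Gamma=12\kappa d^2\ln d$. ∎

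### B.2 Proof of Theorem 3

We give the weighted form of the argument of [27]. Consider the $d$-ary tree whose vertices at depth $j$ are the labelings of the first $j$ nodes. Let $Z(v)$ be the sum of $e^{-e(\mathbf s)/\lambda}$ over all completions $\mathbf s$ of $v$.

**Coarse estimates.** Fixing labels leaves a model of the form (1), up to an additive constant. Its kernel is a principal submatrix of $\mathbf K$, so it is positive semidefinite and has capacity at most $\kappa$.

Run Algorithm 1 on this model with $r=-\lambda H$ and accuracy $\lambda$, using restarts. For the best point $\mathbf p$ found, set $\widetilde Z(v)=e^{-F(\mathbf p)/\lambda}$, including the additive constant in $F$. At leaves, use the exact value. On success, Theorems 1 and 2 and inequality (13) give
$$Z(v)/B\le\widetilde Z(v)\le Z(v),\qquad B=\big(nd(1+1/\lambda)\big)^{O(\kappa d^2\log d)}.\tag{16}$$

The tree has at most $2d^n$ vertices. Multiplying the number of restarts by $O(n\ln d+\ln(1/\varepsilon))$ makes (16) hold for all of them with probability at least $1-\varepsilon/2$. Estimates are computed only when first needed, and are then stored. Condition on their values and on (16).

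**Sampling.** Give the edge from $v$ to its parent the weight $\widetilde Z(v)$, and run the lazy weighted random walk from the root. The volume of a vertex is the total weight of its incident edges.

The total volume is at most $2nZ_\lambda$. The root has volume at least $Z_\lambda/B$, and the leaves have total volume $Z_\lambda$. Thus the leaves have stationary probability at least $1/(2n)$, and the stationary law conditioned on the leaves is exactly $\pi_\lambda$.

Let $U$ be a vertex set that excludes the root. A component of $U$ with top vertex $v$ has volume at most $2nZ(v)$. Its parent edge leaves $U$ and has weight at least $Z(v)/B$. One side of every cut excludes the root, so the conductance is $\Omega(1/(nB))$.

A lazy reversible chain of conductance $\Phi$, started at a state of stationary mass $a$, is within total variation distance $\eta$ of stationarity after $O(\Phi^{-2}\ln(1/(a\eta)))$ steps [27]. Take $\eta$ to be a small multiple of $\varepsilon/n$. Run $O(n\ln(2/\varepsilon))$ independent walks and return the first endpoint that is a leaf, or an arbitrary labeling if there is none. This gives the required sampler.

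**Counting.** Fix labels one node at a time, choosing the most frequent label in samples from the current conditional model. With high probability, each chosen label has conditional probability at least $1/(2d)$. Polynomially many samples, each with suitably small inverse-polynomial error, estimate all these probabilities within factors $1\pm\varepsilon/(4n)$. Their true product is $\pi_\lambda(\mathbf s)$ for the resulting labeling $\mathbf s$, and $Z_\lambda=e^{-e(\mathbf s)/\lambda}/\pi_\lambda(\mathbf s)$. ∎

## C Proof of Theorem 4

Let $\mathbf x^*$ be a MAP labeling, with labels $s_i^*$, and let $\mathbf g^*=\nabla E(\mathbf x^*)$. Define the margin of node $i$ by
$$m_i=\min_{b\ne s_i^*}\big(g_{ib}^*-g^*_{is_i^*}\big).$$
Changing a single label in (2) shows that $m_i\ge1$.

Fix a label $b$ and $t\ge0$. Let $S$ be the set of nodes with $s_i^*\ne b$ and $g_{ib}^*-g_{is_i^*}^*\le t$, and let $\mathbf z$ be the move that relabels $S$ with $b$. Each channel of $\mathbf z$ has a single sign, so (4) gives $\mathbf z^\top\mathbf A\mathbf z\ge|S|^2/\kappa$. Optimality implies $0\le t|S|-|S|^2/(2\kappa)$. Summing the resulting bound on $|S|$ over $b$,
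$$|\{i:m_i\le t\}|\le2\kappa dt.\tag{17}$$

We now describe a halving step. Given a labeling $\mathbf x$, with labels $s_i$, and a number $h\ge1$, it outputs $\exp(O(\kappa^4d^5\log(\kappa d)))$ labelings. If $\operatorname{dist}(\mathbf x,\mathbf x^*)\le h$, one of them is within distance $h/2$ of $\mathbf x^*$.

**Locating the errors.** Let $\mathbf g=\nabla E(\mathbf x)$ and
$$U=\{i:\ g_{ib}-g_{is_i}\le2h\text{ for some }b\ne s_i\}.$$
Suppose that $\operatorname{dist}(\mathbf x,\mathbf x^*)\le h$. Then $\|\mathbf g-\mathbf g^*\|_\infty\le h$. Every node with $s_i\ne s_i^*$ therefore lies in $U$, and every other node of $U$ has $m_i\le4h$. By (17), $|U|\le9\kappa dh$. If this inequality fails, the step outputs nothing.

**Enumerating gradients.** Restrict all vectors to $U$, and let $\mathbf A_U=\mathbf K_{UU}\otimes\mathbf I_d$. With $\mathbf z=\mathbf x^*-\mathbf x$, we have $\mathbf g^*=\mathbf g-\mathbf A_U\mathbf z$ and $\|\mathbf z\|_2\le\sqrt{2h}$.

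Put $\rho=1/(70\kappa d)$. Let $\Pi$ project onto the eigenvectors of $\mathbf A_U$ whose eigenvalues have absolute value at least $\rho h$. Since $\|\mathbf K_{UU}\|_F\le|U|$, the rank of $\Pi$ is at most $d(9\kappa d/\rho)^2=O(\kappa^4d^5)$.

In the range of $\Pi$, cover the ball of radius $\sqrt{2h}$ by a grid with covering radius $\rho\sqrt h/(9\kappa d)$. This takes $\exp(O(\kappa^4d^5\log(\kappa d)))$ points. For each grid point $\hat{\mathbf z}$, form $\hat{\mathbf g}=\mathbf g-\mathbf A_U\hat{\mathbf z}$. Output the labeling that minimizes $\hat{\mathbf g}_i$ at every $i\in U$ and agrees with $\mathbf x$ elsewhere.

**Halving.** Take a grid point closest to $\Pi\mathbf z$. Since the spectral norm of $\mathbf A_U$ is at most $|U|$,
$$\|\hat{\mathbf g}-\mathbf g^*\|_2\le\rho h\sqrt{2h}+|U|\,\frac{\rho\sqrt h}{9\kappa d}\le3\rho h^{3/2}.$$
By (17), at most $h/4$ nodes have $m_i\le h/(8\kappa d)$. Any other wrongly labeled node satisfies
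$$\|\hat{\mathbf g}_i-\mathbf g_i^*\|_2^2\ge\frac{m_i^2}2\ge\frac{h^2}{128\kappa^2d^2}.$$
There are at most $1152\rho^2\kappa^2d^2h<h/4$ such nodes. This output is therefore within distance $h/2$ of $\mathbf x^*$.

Start from any labeling with $h=n$, and recurse on all outputs with $h$ halved. After $\lfloor\log_2n\rfloor+1$ levels we have $h<1$, so some branch contains $\mathbf x^*$. Return the labeling of least energy. The size of the recursion tree gives the stated running time. ∎

## D Proof of Theorem 5

We reduce from binary constraint satisfaction with domain $\{0,\dots,M-1\}$ on a simple bipartite graph. Under ETH, this problem has no $f(k)M^{o(k)}$ algorithm on either of the following graphs [6, Chapter 14]. The reductions are deterministic, so the randomized statements follow from randomized ETH.

- *The complete bipartite graph with $k$ vertices on each side.* It encodes $k$-Clique: require equality between the two copies of each index, and adjacency between different indices.
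- *The $k\times k$ grid.* It encodes Grid Tiling.

### D.1 The common construction

Write each edge as $\ell=uv$, with $u$ on the left and $v$ on the right. Let $C_\ell$ be its set of allowed pairs, which we may assume to be nonempty. For $\eta>0$ and a positive integer $\Lambda$, define
$$S_u=\{\Lambda Ma:0\le a<M\},\qquad S_v=\{\Lambda b:0\le b<M\},\qquad S_\ell=\{-Ma-b:(a,b)\in C_\ell\},$$
where $a$ and $b$ are integers. Let
$$Q(\mathbf y)=\eta\sum_{\ell=uv}\Big(\frac{y_u+y_v}\Lambda+y_\ell\Big)^2 .$$
Let $c$ range over all vertices and edges. The minimum of $Q$ over $\prod_cS_c$ is zero if the instance is satisfiable, and at least $\eta$ otherwise.

**Nodes.** For each $c$, create a cluster of $\max S_c-\min S_c$ nodes. Each node has a first and a second allowed label. These are $(1,2)$ for left vertices, $(2,3)$ for right vertices, and $(3,1)$ for edges. The remaining label gets a unary cost exceeding the other two by more than $n$, so no optimum uses it. Let $y_c$ be $\min S_c$ plus the number of nodes in cluster $c$ that take their second label.

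**Kernel.** Within a cluster, all entries equal one. For each edge $\ell=uv$, set the entries between clusters to
$$K_{uv}=2\eta/\Lambda^2,\qquad K_{u\ell}=K_{v\ell}=2\eta/\Lambda.$$
All other entries are zero for now.

The vectors $\mathbf e_2-\mathbf e_1$, $\mathbf e_3-\mathbf e_2$ and $\mathbf e_1-\mathbf e_3$ have squared norm $2$ and pairwise inner products $-1$. By (2), the pairwise energy is
$$P(\mathbf y)=-\sum_cy_c^2+\sum_{c<c'}K_{cc'}y_cy_{c'}+(\text{an affine function of }\mathbf y).$$
Its cross terms agree with those of $Q$. Hence $Q-P=\sum_cq_c(y_c)$, where each $q_c$ is a convex quadratic.

**Unaries.** Let $\bar q_c$ be the piecewise linear interpolation of $q_c$ at the points of $S_c$. The $j$th node of cluster $c$ pays zero for its first label. For its second label it pays
$$\bar q_c(\min S_c+j)-\bar q_c(\min S_c+j-1).$$
These increments are nondecreasing in $j$. The least energy with given counts $\mathbf y$ is therefore $P(\mathbf y)+\sum_c\bar q_c(y_c)$, up to a known constant.

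Between consecutive points of $S_c$, this function is concave in $y_c$. Its minimum is thus attained on $\prod_cS_c$, where it equals $Q$. Relative to the known constant, the optimal energy is zero for satisfiable instances and at least $\eta$ otherwise. The two cases remain distinguishable after adding nonnegative pairwise weights of total at most $\eta/4$.

### D.2 Positive semidefinite kernels

Use the complete bipartite graph, with $\eta=k^4M^4$ and $\Lambda=8k\eta$. Add weight $\frac12$ between nodes of distinct edge clusters. There are at most $k^2M^2$ nodes in edge clusters, so the added weight is at most $\eta/4$.

At the level of clusters, the kernel is a sum of two matrices. The first is $\frac12\mathbf 1\mathbf 1^\top$ on the edge clusters. The second has diagonal entries at least $\frac12$ and off-diagonal row sums at most $4k\eta/\Lambda=\frac12$. Both are positive semidefinite. The kernel on nodes is obtained by repeating rows and columns, so it is positive semidefinite too.

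Let $\mathbf v\ge\mathbf 0$ have masses $a_1,\dots,a_{2k}$ on the vertex clusters and total mass $a_0$ on the edge clusters. Then
$$\mathbf v^\top\mathbf K\mathbf v\ge\tfrac12a_0^2+\sum_{j=1}^{2k}a_j^2\ge\frac{(\mathbf 1^\top\mathbf v)^2}{2k+2}.$$
The capacity is thus at most $2k+2$, while $n=(kM)^{O(1)}$. This proves (a).

### D.3 Gaussian kernels

Use the grid, with $\Lambda=1$ and $\eta=1/(8n^2)$. Here $n=O(k^2M^2)$ does not depend on $\eta$. Place the clusters in $\mathbb R^4$ as follows:

- the vertex $(a,b)$ at $(a,b,0,0)$;
- the edge from $(a,b)$ to $(a+1,b)$ at $\big(a+\frac12,\ b,\ (-1)^{a+b}\frac{\sqrt3}2,\ 0\big)$;
- the edge from $(a,b)$ to $(a,b+1)$ at $\big(a,\ b+\frac12,\ 0,\ (-1)^{a+b}\frac{\sqrt3}2\big)$.

All squared distances between these points $\mathbf f_c$ are integers. For distinct clusters, the squared distance is $1$ if they belong to a common triple $\{u,v,uv\}$, and at least $2$ otherwise.

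Take the Gaussian kernel $K_{cc'}=(2\eta)^{\|\mathbf f_c-\mathbf f_{c'}\|^2}$. It has the entries prescribed in §D.1, and every additional entry is at most $4\eta^2$. The added weight is at most $2n^2\eta^2=\eta/4$. The capacity is at most the number of clusters, which is at most $3k^2$. This proves (b). ∎
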